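# Non-Rectangular Average-Reward Robust MDPs: Exact Transient Values and an Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transient performance of average-reward robust Markov decision processes in which the adversary fixes one kernel from a non-rectangular ambiguity set. Wang and Si obtained a transient value of the order of the bias span, assuming a unique worst-case kernel and an identifiability condition. We prove that the optimal transient value is determined by the worst-case kernels alone, provided these have bounded bias spans and admit a finite transient value from every state. This removes identifiability and covers any finite number of worst-case kernels. For convex ambiguity sets with a recurrent state, the sharp price of having $m$ worst-case kernels is of order $\log m$, and infinitely many can force the transient value to $-\infty$. For the same sets, with no assumption on the worst-case kernels, we construct one deterministic policy whose expected shortfall is $O(\log\log T)$ simultaneously for all kernels and horizons $T$. This rate is optimal, and it improves on the order $\sqrt T$ given by regret bounds.

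## 1 Introduction

A robust Markov decision process (MDP) evaluates a policy under the least favorable kernel in an ambiguity set $\mathcal P$. If $\mathcal P$ is a product over states, dynamic programming applies. Many natural ambiguity sets are not products, although they are often convex.

**Example 1** (likelihood regions). The log-likelihood of a trajectory is concave in the kernel. Its superlevel sets are therefore convex, and they couple all rows of the kernel [17].

**Example 2** (shared parameters). In a finite queue with at most one event per period, all queue lengths share the same arrival and service probabilities. A convex set of these parameters gives a convex non-rectangular set of kernels. If service probabilities are bounded below, every policy empties the queue in bounded expected time.

Wang and Si [16] showed that, for weakly communicating $\mathcal P$, the robust average reward $\alpha^*$ is the infimum of the optimal gains of the individual kernels. They also introduced the transient value (TV), the worst limiting value of the expected cumulative reward in excess of $\alpha^*$.

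Their Theorem 3 assumes a unique worst-case kernel $p^*$ and fixes a unichain optimal policy $\Delta^*$ for it, with bias $v^*$. It also assumes that the resulting chain is irreducible, or that the alternatives can be detected on its recurrent class. It concludes that, for every $\epsilon>0$, some policy has transient value at least $-|v^*|_{\rm span}-\epsilon$.

This leaves three questions.

1. Is the detection assumption needed? A remark in [16] suggests that a span bound may fail without it.
2. What happens with several worst-case kernels? The same remark raises the finite case.
3. What can be guaranteed at a given horizon? The transient value lets $T\to\infty$ before minimizing over kernels, so it gives no such guarantee.

We answer the first question and the finite case of the second. For convex sets with a recurrent state, we give sharp rates for both the second and the third.

### 1.1 Review of Relevant Literature

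**Robust MDPs:** The rectangular theory is developed in [9, 13, 17]. For a fixed unknown model, Li and Zhou [12] prove a duality with Bayes-adaptive control under discounted and finite-horizon criteria. To our knowledge, [16, Theorem 3] is the strongest existing result on transient values without rectangularity.

**Online RL and bounded regret:** Minimax regret in weakly communicating MDPs has order $\sqrt T$ up to logarithms [2, 18], which bounds the shortfall against $\alpha^*$ by the same order. Bounded regret is possible in bandits with a known optimal mean [3], and in communicating MDPs against a level strictly below the optimal gain [8]. Those constants depend on gaps, so they are not uniform over an ambiguity set.

**Related techniques:** Our use of a minimax mixture with an estimation-error offset follows Foster et al. [7], and the chain-rule argument for Theorem 2 is in the style of [7, 15]. Maximum-likelihood control, used in Corollary 1, is classical [11]. The recursion over hyperplanes in Proposition 2 resembles that of Bansal et al. [1] for chasing nested convex bodies. Our lower bound adapts the multiscale argument behind Farrell's theorem [5] and its bandit versions [4, 10].

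### 1.2 Contributions and Organization

First, Theorem 1 reduces the optimal transient value exactly to the worst-case kernels. Corollary 1 then gives the span bound of [16] without identifiability or irreducibility, identifies the optimal constant, and treats finitely many worst-case kernels.

Second, for convex sets with a recurrent state, Theorem 2 gives a transient value of $-O(1+\log m)$ when there are $m$ worst-case kernels. The bound does not depend on gaps or on distances between kernels.

Third, Theorem 3 gives a single policy with shortfall $O(\log\log T)$ for every kernel and horizon. Its main tool is an online monotone selection rule (Proposition 2), which keeps losses at different time scales from adding up.

Finally, Theorem 4 shows that both rates are optimal and that Theorem 3 fails without convexity.

Theorems 1 and 2 use randomized actions, whereas [16] also allows restrictions on randomization. We make no claim of computational efficiency, and the constant in Theorem 3 grows very quickly with the size of the MDP.

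## 2 The Robust Control Problem and Its Transient Values

Let $S$ and $A$ be finite, and let $r:S\times A\to[0,1]$ be known. A policy may be history-dependent and randomized. Together with an initial law $\mu$ and a kernel $p$, it determines the law $P_\mu^{\pi,p}$ of the states and actions $(X_t,A_t)$.

Policies may use private random variables. Such a strategy is equivalent to the policy given by the conditional law of $A_t$ given the history, and this law does not depend on $p$ because the transition factors cancel in Bayes' formula. Let $\mathcal D$ be the set of the $N=|A|^{|S|}$ deterministic stationary policies. For a stationary policy $\Delta$, write $p_\Delta$ for the induced transition matrix.

Throughout, every $p\in\mathcal P$ is *weakly communicating*: there is a set of states that are mutually reachable under suitable stationary policies, and all other states are transient under every stationary policy.

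### 2.1 Dynamic Programming for a Fixed Kernel

The optimal gain $\alpha_p$ is independent of the initial state, and there is a function $v_p$ with
$$v_p(s)=\max_a\Big\{r(s,a)-\alpha_p+\sum_{s'}p(s'|s,a)v_p(s')\Big\};\tag{2.1}$$
see [14, Chapters 8–9]. A maximizing action is called *greedy*. Under any policy,
$$\sum_{t<T}\big[r(X_t,A_t)-\alpha_p\big]=v_p(X_0)-v_p(X_T)+M_T-G_T.\tag{2.2}$$
Here $M$ is the martingale with increments $v_p(X_{t+1})-\sum_{s'}p(s'|X_t,A_t)v_p(s')$. The nondecreasing process $G$ sums the amounts by which the chosen actions miss the maximum in (2.1).

### 2.2 Transient and Finite-Horizon Values

Put $\alpha^*=\inf_{p\in\mathcal P}\alpha_p$ and $\mathcal P^*=\{p\in\mathcal P:\alpha_p=\alpha^*\}$. Define
$$W_T=\sum_{t<T}[r(X_t,A_t)-\alpha^*],\qquad J_T(\mu,\pi,p)=E_\mu^{\pi,p}W_T.$$
For $\mathcal R\subseteq\mathcal P$, let
$$\mathrm{TV}(\mu,\pi;\mathcal R)=\inf_{p\in\mathcal R}\liminf_{T\to\infty}J_T(\mu,\pi,p),\qquad \mathrm{TV}^*(\mu;\mathcal R)=\sup_\pi\mathrm{TV}(\mu,\pi;\mathcal R).$$
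The transient value of [16] is $\mathrm{TV}(\mu,\pi;\mathcal P)$. Its finite-horizon counterpart is
$$V_T(\mu)=\sup_\pi\inf_{p\in\mathcal P}J_T(\mu,\pi,p).$$
Any policy with $J_T\ge-o(T)$ for each $p\in\mathcal P$ is robust-optimal for the average reward.

## 3 Reduction to the Worst-Case Kernels

**Assumption 1.** The set $\mathcal P^*$ is nonempty, and for some $H\ge1$ the solutions of (2.1) can be chosen with $0\le v_p\le H$ for all $p\in\mathcal P^*$.

This holds if $\mathcal P^*$ is finite and nonempty. It also holds if $\mathcal P$ is compact, since then $\alpha^*$ is attained and the spans are locally bounded [16, Lemma 1 and Appendix A.1].

**Theorem 1 (Exact reduction).** *Suppose that Assumption 1 holds and that*
$$\mathrm{TV}^*(\delta_s;\mathcal P^*)>-\infty\quad\text{for every }s\in S.\tag{3.1}$$
*Let $\epsilon>0$, and let $\pi$ satisfy $\mathrm{TV}(\mu,\pi;\mathcal P^*)>-\infty$. Then there is a policy $\pi^\epsilon$ such that*

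1. *$J_T(\mu,\pi^\epsilon,p)\ge J_T(\mu,\pi,p)-\epsilon$ for all $p\in\mathcal P^*$ and all $T$;*
2. *$\liminf_T J_T(\mu,\pi^\epsilon,p)/T>0$ for all $p\in\mathcal P\setminus\mathcal P^*$.*

*Consequently, $\mathrm{TV}^*(\mu;\mathcal P)=\mathrm{TV}^*(\mu;\mathcal P^*)>-\infty$ for every $\mu$.*

Since $\mathcal P^*\subseteq\mathcal P$, condition (3.1) is also necessary for $\mathrm{TV}^*(\mu;\mathcal P)$ to be finite for every $\mu$.

### 3.1 Construction of the Policy

The policy need not detect that $p\notin\mathcal P^*$. It only needs a positive chance of earning a linear surplus under such a kernel, together with protection against linear losses.

By (3.1), there is a policy $\bar\pi$ with finite transient value on $\mathcal P^*$ from every initial state. We use two kinds of segments. In each, the clock $t$ and the total $W_t$ restart from zero.

- A *run* of a policy executes it from an empty history until $W_t<-H-2B-t^{2/3}$. This event is called an *alarm*.
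- A *probe* draws $\Delta$ uniformly from $\mathcal D$ and follows it until $W_t<-|S|$.

**Policy 1** (parameters $B>0$ and $\vartheta\in(0,1)$). With probability $\vartheta$, begin with a probe. Otherwise begin with a run of $\pi$. After each alarm, start a probe. Whenever a probe ends, start a run of $\bar\pi$.

The following lemma is proved in Appendix A.1.

**Lemma 1.** *If $\alpha_p>\alpha^*$, there is $c_p>0$ such that, from any state and with probability at least $c_p$, a probe never ends and satisfies $W_t/t\to\alpha_p-\alpha^*$.*

### 3.2 Proof of Theorem 1

**Case 1: $p\in\mathcal P^*$.** By (2.2) and monotone convergence, $\liminf_TJ_T\ge-c$ implies $EG_\infty\le c+H$. Hence there is $\Gamma<\infty$, independent of $p\in\mathcal P^*$, that bounds $EG_\infty$ both for $\pi$ started from $\mu$ and for $\bar\pi$ started from any state.

An alarm requires either $G_\infty>B$ or $M_t<-B-t^{2/3}$ for some $t$. By the Markov and Azuma inequalities, each run ends with probability at most
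$$\beta=\frac{\Gamma}{B}+\sum_{t\ge1}\exp\Big(-\frac{(B+t^{2/3})^2}{2H^2t}\Big).$$
By dominated convergence, $\beta\to0$ as $B\to\infty$. Take $B$ large enough that $\beta\le1/2$.

Fix $T$ and truncate all segments at time $T$. A probe contributes at least $-|S|-1$ on every path. By (2.2) and optional stopping, a run of $\bar\pi$ contributes at least $-H-\Gamma$ in conditional expectation. Once the first probe begins, the expected number of probes is at most $1/(1-\beta)\le2$. The conditional expected total from that moment on is therefore at least $-C_0$, where $C_0=2(|S|+1+H+\Gamma)$.

Couple Policy 1 with $\pi$ until the first probe, which occurs with probability at most $\vartheta+\beta$. From then on, $\pi$ earns at most $H$ in conditional expectation, by (2.2). Thus Policy 1 loses at most $(\vartheta+\beta)(C_0+H)$ relative to $\pi$. Since $C_0$ does not depend on $B$ or $\vartheta$, this can be made at most $\epsilon$.

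**Case 2: $p\notin\mathcal P^*$.** By Lemma 1, each probe lasts forever with conditional probability at least $c_p$. So almost surely there is a last segment, which never ends. Whether it is a run or a probe, its stopping rule gives $\liminf_TW_T/T\ge0$. With probability at least $\vartheta c_p$, the limit equals $\alpha_p-\alpha^*$. Since $W_T/T\ge-1$, Fatou's lemma gives
$$\liminf_TJ_T/T\ge\vartheta c_p(\alpha_p-\alpha^*)>0.$$

The two cases give $\mathrm{TV}(\mu,\pi^\epsilon;\mathcal P)\ge\mathrm{TV}(\mu,\pi;\mathcal P^*)-\epsilon$. The choice $\pi=\bar\pi$ is admissible for every $\mu$. Taking the supremum over $\pi$ and letting $\epsilon\downarrow0$ completes the proof. ∎

### 3.3 Finitely Many Worst-Case Kernels

**Corollary 1.** *Let $\mathcal P$ be any weakly communicating ambiguity set.*

*(a) If $\mathcal P^*=\{p^*\}$, then*
$$\mathrm{TV}^*(\mu;\mathcal P)=\sup_\pi\liminf_TJ_T(\mu,\pi,p^*).$$
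*This value is at least $-|v^*|_{\rm span}$, where $v^*$ is the bias of any gain-optimal stationary policy for $p^*$. It is at most $\sum_s\mu(s)h^*(s)$, where $h^*$ is the optimal bias of $p^*$. It equals this upper bound if some Blackwell-optimal policy has aperiodic recurrent classes.*

*(b) If $2\le m=|\mathcal P^*|<\infty$, let $\eta$ be the smallest nonzero value of $1-\sum_{s'}\sqrt{p(s'|s,a)q(s'|s,a)}$ over $p,q\in\mathcal P^*$ and $(s,a)$. Then*
$$\mathrm{TV}^*(\mu;\mathcal P)\ge-H\big(1+3(m-1)/\eta\big).$$

*Proof.* (a) A gain-optimal stationary policy has $J_T=E[v^*(X_0)-v^*(X_T)]$ under $p^*$. This gives (3.1), and Theorem 1 gives the identity and the lower bound.

We use two facts from [14, Chapters 8 and 10]. The optimal $\gamma$-discounted value is $\alpha^*/(1-\gamma)+h^*+o(1)$ as $\gamma\uparrow1$. A Blackwell-optimal policy has bias $h^*$, and its Cesàro limiting matrix annihilates $h^*$. The first fact gives
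$$\liminf_TJ_T\le\liminf_{\gamma\uparrow1}(1-\gamma)\sum_{t\ge0}\gamma^tJ_{t+1}\le\sum_s\mu(s)h^*(s).$$
Under aperiodicity, the second gives $Eh^*(X_T)\to0$, and equality follows.

(b) Let $L_t(q)=\prod_{k<t}q(X_{k+1}|X_k,A_k)$. Let $q_t$ maximize $L_t$ over $\mathcal P^*$, with ties broken in a fixed order, and play a greedy action for $q_t$.

Fix the true kernel $p\in\mathcal P^*$. Put $Z_t(q)=\sqrt{L_t(q)/L_t(p)}$, and let $I_t(q)$ indicate that the rows of $q$ and $p$ at $(X_t,A_t)$ differ. Conditionally on the past, $Z_{t+1}(q)$ has mean at most $Z_t(q)(1-\eta I_t(q))$. Therefore
$$\sum_tE[Z_{t+1}(q)I_t(q)]\le\sum_tE[Z_t(q)I_t(q)]\le1/\eta.$$
Because $Z_t(q_t)\ge1$, both $\sum_tEI_t(q_t)$ and $\sum_tEI_t(q_{t+1})$ are at most $(m-1)/\eta$.

If $I_t(q_t)=I_t(q_{t+1})=0$, the two likelihoods are multiplied by the same positive number, so $q_{t+1}=q_t$. The expected number of changes of $q_t$ is thus at most $2(m-1)/\eta$.

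Now sum the Bellman equations of the kernels $q_t$ and telescope $v_{q_t}(X_t)$. The endpoints cost at most $H$. Each change of $q_t$ costs at most $H$, and each step with $I_t(q_t)=1$ costs at most $H$ in conditional expectation. This proves the bound on $\mathcal P^*$ for every initial law, and Theorem 1 extends it to $\mathcal P$. ∎

## 4 Transient Guarantees for Convex Ambiguity Sets

The bound in Corollary 1(b) deteriorates as worst-case kernels approach one another. Convexity removes this dependence.

**Assumption 2.** The set $\mathcal P$ is convex. There are a state $o$ and a constant $D$ such that $\tau=\inf\{t\ge1:X_t=o\}$ satisfies $E_s^{\Delta,p}\tau\le D$ for all $s\in S$, $\Delta\in\mathcal D$ and $p\in\mathcal P$.

The hitting-time bound implies weak communication. For compact $\mathcal P$, it holds by continuity as soon as $o$ is reachable from every state under every $p_\Delta$. Transition probabilities may vanish, and their supports may vary with $p$.

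**Theorem 2 (Price of non-uniqueness).** *Under Assumption 2, if $1\le m=|\mathcal P^*|<\infty$, then for every $\mu$,*
$$\mathrm{TV}^*(\mu;\mathcal P)\ge-2D-40D^2|S|^2\log m.$$

**Theorem 3 (Iterated-logarithm guarantee).** *Under Assumption 2, there are a deterministic policy $\pi^*$ and a constant $C$, depending only on $|S|$, $|A|$ and $D$, such that*
$$\inf_{p\in\mathcal P}J_T(\mu,\pi^*,p)\ge-C\log\log T\qquad\text{for every }\mu\text{ and every }T\ge3.$$

### 4.1 Excursions and Hedging Mixtures

A *$\Delta$-excursion* starts at $o$ and follows $\Delta\in\mathcal D$ until time $\tau$. Let $Q_\Delta^p$ be its law, and let $U(s,s')$ count its transitions from $s$ to $s'$. Define
$$f_\Delta(p)=E_o^{\Delta,p}W_\tau,\qquad z_\Delta(p)=\Big(\sqrt{E_o^{\Delta,p}U(s,s')}\Big)_{s,s'\in S}.$$
Then $|f_\Delta(p)|\le D$. If $\Delta$ is greedy for $p$, optional stopping in (2.2) gives $f_\Delta(p)=(\alpha_p-\alpha^*)E\tau\ge0$. We write $\|\cdot\|$ for the Euclidean norm.

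An *excursion policy* first reaches $o$ using a fixed element of $\mathcal D$. It then performs excursions with policies $\Delta_1,\Delta_2,\dots$, each chosen on the basis of the past. The next lemma is proved in Appendix A.2.

**Lemma 2.** *Suppose that Assumption 2 holds.*

*(a) If an excursion policy starts $\kappa\le T$ excursions before time $T$, then $J_T\ge E\sum_{i\le\kappa}f_{\Delta_i}(p)-2D$.*

*(b) Let $U=U(s,s')$ have mean $c$ under a mixture of the laws $Q_\Delta^p$, $p\in\mathcal P$. For every $b\ge0$,*
$$\sup_{\lambda\in\mathbb R}\big\{\lambda b-\log Ee^{\lambda U}\big\}\ge\frac{(\sqrt b-\sqrt c)^2}{8D}.$$

The following proposition is the only place where convexity of $\mathcal P$ is used. It shows that a suitable mixture of policies loses only the *square* of the estimation error.

**Proposition 1 (Hedging mixture).** *Under Assumption 2, for any vectors $\hat z_\Delta\in\mathbb R^{S\times S}$, $\Delta\in\mathcal D$, there is a probability vector $w$ on $\mathcal D$ such that*
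$$\sum_\Delta w_\Delta f_\Delta(p)\ge-5D\sum_\Delta w_\Delta\|z_\Delta(p)-\hat z_\Delta\|^2\qquad\text{for all }p\in\mathcal P.\tag{4.1}$$

*Proof.* Let $p,p'$ be independent draws from a finitely supported law on $\mathcal P$. Their mean $\bar p$ lies in $\mathcal P$, so we can choose $\Delta$ with $f_\Delta(\bar p)\ge0$. Write $P,P',\bar P$ for the three transition matrices under $\Delta$. Let $x(s)$ and $x'(s)$ be the expected numbers of visits to $s$ at times $t<\tau$ of an excursion under $p$ and $p'$.

Set $h(o)=0$ and $h(s)=E_s^{\Delta,\bar p}W_\tau$ for $s\ne o$. Then $|h|\le D$ and
$$r(s,\Delta(s))-\alpha^*+\bar Ph(s)=h(s)+f_\Delta(\bar p)\mathbf 1\{s=o\}.$$
Multiply by $x(s)$ and sum over $s$. Since $x(o)=1$ and $xP=x$,
$$f_\Delta(p)-f_\Delta(\bar p)=\sum_sx(s)\,(P-\bar P)h(s).$$
As $EP=\bar P$, the expectation of each summand is a covariance. Hence
$$Ef_\Delta(p)-f_\Delta(\bar p)=\tfrac12E\sum_s\big(x(s)-x'(s)\big)\,(P-P')h(s).\tag{4.2}$$

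Fix $s$, and assume by symmetry that $a=\sqrt{x(s)}\ge b=\sqrt{x'(s)}$. Put $u=\|\sqrt{P(s,\cdot)}-\sqrt{P'(s,\cdot)}\|\le\sqrt2$. The squared distance between the $s$-rows of $z_\Delta(p)$ and $z_\Delta(p')$ is $(a-b)^2+abu^2$. By Cauchy–Schwarz, $\|P(s,\cdot)-P'(s,\cdot)\|_1\le2u$, and so
$$|x(s)-x'(s)|\,\|P(s,\cdot)-P'(s,\cdot)\|_1\le2(a-b)^2u+4b(a-b)u\le5\big[(a-b)^2+abu^2\big].$$
Substituting in (4.2) gives
$$Ef_\Delta(p)\ge-\tfrac{5D}2E\|z_\Delta(p)-z_\Delta(p')\|^2\ge-5D\,E\|z_\Delta(p)-\hat z_\Delta\|^2.$$

Thus the convex hull of the vectors $\big(f_\Delta(p)+5D\|z_\Delta(p)-\hat z_\Delta\|^2\big)_{\Delta\in\mathcal D}$, $p\in\mathcal P$, misses the open negative orthant. A separating hyperplane has a nonnegative normal, and normalizing it gives $w$. ∎

### 4.2 Proof of Theorem 2

Put the uniform prior on $\mathcal P^*$. Before excursion $i$, let $\bar Q_{i,\Delta}$ be the posterior predictive law of a $\Delta$-excursion, given the earlier excursions. Let $\hat z_\Delta$ be the entrywise square root of the mean of $U$ under $\bar Q_{i,\Delta}$. Draw $\Delta_i$ from the mixture of Proposition 1.

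Fix $p\in\mathcal P^*$. The Donsker–Varadhan inequality [6] states that $\mathrm{KL}(Q\|\bar Q)\ge\lambda E_QU-\log E_{\bar Q}e^{\lambda U}$. Applying it with Lemma 2(b) to each of the $|S|^2$ entries gives
$$\|z_\Delta(p)-\hat z_\Delta\|^2\le8D|S|^2\,\mathrm{KL}(Q_\Delta^p\|\bar Q_{i,\Delta}).$$
The event $\{i\le\kappa\}$ is determined before $\Delta_i$ is drawn. Lemma 2(a) and (4.1) therefore yield
$$J_T\ge-2D-40D^2|S|^2\sum_{i=1}^TE\,\mathrm{KL}(Q_{\Delta_i}^p\|\bar Q_{i,\Delta_i}).$$
By the chain rule, the sum is the relative entropy of the law of the first $T$ policies and excursions under $p$ with respect to its prior mixture. The mixture gives weight $1/m$ to $p$, so the sum is at most $\log m$. This holds for every initial law, and Theorem 1 completes the proof. ∎

### 4.3 An Online Monotone Selection Rule

Playing a fresh hedging mixture at each dyadic time scale allows a constant loss per scale, which adds up to order $\log T$. To do better, we keep the *cumulative* excursion counts equal to a combination of scaled hedging mixtures with bounded total weight. The difficulty is that counts can only increase.

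Inequalities between vectors are coordinatewise. A rule is *online* if its $j$th output depends only on its first $j$ inputs.

**Proposition 2 (Monotone selection).** *For every $N$ there are $K_N<\infty$ and an online rule that maps any sequence $u_1,u_2,\dots\in\mathbb R_+^N$ to a sequence $0=y_0\le y_1\le y_2\le\cdots$ with*
$$y_j\ge u_j\qquad\text{and}\qquad y_j\in K_N\operatorname{conv}\{0,u_1,\dots,u_j\}\qquad\text{for all }j\ge1.$$

*Proof.* We first build a selection whose coordinates have controlled variation, and then make the coordinates monotone one at a time. Write $\operatorname{Var}_j$ for the total variation of a scalar sequence up to index $j$.

**Step 1: controlling variation.** For inputs $x_1,x_2,\dots\in\mathbb R^N$, let $R_\sigma(j)=\max_{i\le j}x_{i,\sigma}-\min_{i\le j}x_{i,\sigma}$. We claim that for each $d\le N$ there are a constant $B_d$ and an online rule whose outputs $s_j$ satisfy:

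- $s_j$ is a convex combination of $x_1,\dots,x_j$ with weight at least $4^{-d}$ on $x_j$;
- $\operatorname{Var}_j(s_{\cdot,\sigma})\le B_dR_\sigma(j)$ for every $\sigma\le d$.

For $d=0$, take $s_j=x_j$ and $B_0=0$. For $d\ge1$, divide the indices into phases, assigned to the coordinates $1,\dots,d$ in cyclic order. A phase assigned to $\sigma$ and starting at $i$ consists of all $j\ge i$ with $R_\sigma(j)\le2R_\sigma(i)$.

Let $x^-$ and $x^+$ minimize and maximize coordinate $\sigma$ among $x_1,\dots,x_i$, and put $c=(x^-_\sigma+x^+_\sigma)/2$. During the phase, $|x_{j,\sigma}-c|\le\frac32R_\sigma(i)$. We can therefore choose $x_j'$ on the segment $[x^-,x^+]$ so that
$$\tilde x_j=\tfrac14x_j+\tfrac34x_j'$$
has $\sigma$-coordinate $c$. Feed the vectors $\tilde x_j$ to a fresh copy of the rule for the other $d-1$ coordinates, and use its outputs as $s_j$.

The weight on $x_j$ is at least $4^{-d}$, and coordinate $\sigma$ of the output is constant during the phase. For any $\rho\le d$, the variation of coordinate $\rho$ within a phase up to index $j$, including the jump into the phase, is at most $(B_{d-1}+1)R_\rho(j)$.

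From the start of one cycle of $d$ phases to the start of the next, every $R_\rho$ with $\rho\le d$ at least doubles. Going backwards from index $j$, the cycles thus have ranges at most $R_\rho(j),\,R_\rho(j),\,R_\rho(j)/2,\,R_\rho(j)/4,\dots$. The claim follows with $B_d=3d(B_{d-1}+1)$.

**Step 2: dominating the inputs.** Let $b_j$ be the coordinatewise maximum of $u_1,\dots,u_j$. For each coordinate, pick one of these vectors attaining the maximum, and let $x_j$ be the average of the $N$ picks. Then $b_j/N\le x_j\le b_j$.

Apply Step 1 with $d=N$, multiply the outputs by $N4^N$, and prepend $s_0=0$. We obtain $s_j\in N4^N\operatorname{conv}\{u_1,\dots,u_j\}$ with $s_j\ge b_j\ge u_j$ and
$$\operatorname{Var}_j(s_{\cdot,\sigma})\le B\,s_{j,\sigma}\qquad\text{for all }j\text{ and }\sigma,\tag{4.3}$$
where $B=N4^N(B_N+1)$.

**Step 3: making one coordinate monotone.** Let $s$ be any nonnegative sequence with $s_0=0$ that satisfies (4.3) for some $B\ge1$. Fix $\sigma$, and write $\xi_j=s_{j,\sigma}$, $\Lambda_j=\operatorname{Var}_j(\xi)$ and $\delta_j=(\xi_{j-1}-\xi_j)_+$. Thus $\xi_j\le\Lambda_j\le B\xi_j$.

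We maintain a measure $\nu_j$ of total mass $4B^2$ on $\{0,\dots,j\}$, initially concentrated at $0$. If $\delta_j>0$, we move mass $2\delta_j/\xi_j$ to index $j$, taking it from indices $i$ with $\Lambda_i\le\Lambda_j/(2B)$. Enough such mass is available, because the mass at the other indices and the mass now required add up to at most
$$\sum_{i\le j:\ \Lambda_i>\Lambda_j/(2B)}\frac{2\delta_i}{\xi_i}\le\frac{4B^2}{\Lambda_j}\sum_{i\le j}\delta_i\le4B^2.$$

Define
$$s_j'=s_j+\sum_i\nu_j(i)\,s_i.$$
The moved mass comes from indices with $\xi_i\le\Lambda_j/(2B)\le\xi_j/2$. The move therefore raises coordinate $\sigma$ by at least $\delta_j$, so this coordinate of $s'$ is nondecreasing.

Mass only moves forward along the sequence. Hence every nondecreasing coordinate of $s$ remains nondecreasing in $s'$, and the variation of each coordinate grows by a factor of at most $1+4B^2$. Also $s_0'=0$, $s_j'\ge s_j$, and $s'_j\in(1+4B^2)\operatorname{conv}\{s_0,\dots,s_j\}$. In particular, $s'$ satisfies (4.3) with constant $B(1+4B^2)$.

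Applying Step 3 once for each of the $N$ coordinates proves the proposition. ∎

### 4.4 Construction of the Policy

Let $\hat z_{\Delta,k}$ be the entrywise square root of the average of $U$ over the first $k$ excursions of $\Delta$. Let $n_\Delta$ denote the current number of $\Delta$-excursions.

**Policy 2** (the policy $\pi^*$). Reach $o$, and perform one excursion of each $\Delta\in\mathcal D$. Then, for stages $j=1,2,\dots$:

1. Let $k_\Delta$ be the largest power of two not exceeding $n_\Delta$. Take $w$ from Proposition 1 for the estimates $\hat z_{\Delta,k_\Delta}$.
2. Let $u_j$ be the largest multiple of $w$ with $u_j\le n$.
3. Give $u_j$ to the rule of Proposition 2 and receive $y_j$.
4. Move a point $y$ along the segment from $y_{j-1}$ to $y_j$. Perform a $\Delta$-excursion whenever $y_\Delta$ reaches a new positive integer, breaking ties in a fixed order.

After stage $j$, the counts are $n=1+\lfloor y_j\rfloor$. At the start of stage $j$, some coordinate satisfies $y_{j,\Delta}\ge u_{j,\Delta}=n_\Delta$, so every stage contains at least one excursion. The policy is deterministic and does not use the horizon.

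### 4.5 Proof of Theorem 3

Fix $p\in\mathcal P$, and write $f=(f_\Delta(p))_{\Delta\in\mathcal D}$. Generate in advance an independent i.i.d. sequence of excursions for each $\Delta$. Set
$$Y_T=\max_{\Delta\in\mathcal D}\ \max_{k\in\{1,2,4,\dots\},\ k\le T}k\,\|z_\Delta(p)-\hat z_{\Delta,k}\|^2.$$
By Lemma 2(b) and the Chernoff bound, $k$ times the squared error of any single entry exceeds $8Dx$ with probability at most $2e^{-x}$. At most $\Xi=N|S|^2(1+\log_2T)$ entries are involved. Taking a union bound and integrating gives
$$EY_T\le8D|S|^2\big(1+\log(2\Xi)\big).\tag{4.4}$$

In every stage $j$ that begins before time $T$, we have $u_{j,\Delta}\le n_\Delta\le2k_\Delta$ and $k_\Delta\le T$. Inequality (4.1) therefore gives
$$u_j\cdot f\ge-10DNY_T.$$

Count the excursions of each type started before time $T$. The resulting vector differs by at most $1$ in each coordinate from a point $y$ that is either $0$ or lies on the segment of such a stage. By Proposition 2, $y\cdot f\ge-10K_NDNY_T$. Lemma 2(a) now gives
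$$J_T(\mu,\pi^*,p)\ge-2D-ND-10K_NDN\,EY_T.$$
Together with (4.4), this proves the theorem. ∎

## 5 Matching Lower Bounds

All our lower bounds use one MDP, with 29 states and two actions. At the root $o$, an action $i\in\{1,2\}$ starts a *round*. Three independent signs $\xi_1,\xi_2,\xi_3\in\{\pm1\}$, with means $x_i,x_i,y_i$, are then revealed one per step. The state records $i$ and the signs revealed so far. From a leaf, where all three signs are known, the chain returns to $o$. Actions away from $o$ have no effect.

The reward is $\frac12+(\xi_3-2\xi_1\xi_2)/6$ at a leaf and $\frac12$ elsewhere. The kernel is affine in $\theta=(x_1,y_1,x_2,y_2)$, and the hitting-time bound holds with $D=4$.

Put $\phi_i=y_i-2x_i^2$. Then $\alpha_\theta=\frac12+\max_i\phi_i/24$. Each ambiguity set below has $\alpha^*=\frac12$, so that
$$J_T(\delta_o,\pi,\theta)=\tfrac16\big(\phi_1EN_1+\phi_2EN_2\big),\tag{5.1}$$
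where $N_i$ counts the uses of action $i$ in the first $n=\lfloor T/4\rfloor$ rounds.

**Theorem 4 (Sharpness).** *For this MDP, the following hold.*

1. *There is a compact convex $\mathcal P$ with $\mathrm{TV}^*(\delta_o;\mathcal P)=-\infty$ and $V_T(\delta_o)\le-\frac1{150}\log\log T$ for all large $T$.*
2. *For every $m\ge2$, there is a polytope $\mathcal P$ with $|\mathcal P^*|=2m$ and $\mathrm{TV}^*(\delta_o;\mathcal P)\le1-\frac1{72}\log(m/16)$.*
3. *There is a compact nonconvex $\mathcal P$ that satisfies the hypotheses of [16, Theorem 3] and has $V_T(\delta_o)\le-\sqrt{\lfloor T/4\rfloor}/216$ for all $T\ge4$.*

Part 1 shows that the rate in Theorem 3 cannot be improved even if the horizon is known.

Define $a(x)=(x,x^2,0,0)$ and $b(x)=(0,0,x,x^2)$. At these points, $(\phi_1,\phi_2)$ equals $(-x^2,0)$ and $(0,-x^2)$, respectively. Parts 1 and 2 rest on the following proposition.

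**Proposition 3.** *Let $m\ge2$, $M=4608m$, $\varepsilon_k=M^{-k/2}$ and $n\ge M^m$. For every policy, the right side of (5.1) is at most $-\frac1{72}\log(m/16)$ at one of the points $a(\varepsilon_k),b(\varepsilon_k)$, $1\le k\le m$.*

*Proof.* Let $P_0$ be the law of the first $n$ rounds under $\theta=0$. By symmetry, assume that $P_0(N_1\ge n/2)\ge\frac12$. Let $P_k$ be the law under $a(\varepsilon_k)$, and put $R=\max_k\varepsilon_k^2E_kN_1/6$. We must bound $R$ from below, so we may assume $R\le m$.

A sign with mean $u$ has relative entropy at most $u^2$ with respect to a fair sign. Hence, for $P_k$ against $P_0$, a round with action 1 carries relative entropy at most $3\varepsilon_k^2$. A round with action 2 carries none.

Put $\ell_k=M^{k+1}/96$. Markov's inequality gives
$$P_k(N_1>\ell_k)\le576R/M\le\tfrac18.$$
Generate the outcomes of each action in advance. The event $\{N_1>\ell_{k-1}\}$ depends on those of action 1 only through the first $\ell_{k-1}$. Since $\ell_{k-1}<n/2$, Pinsker's inequality gives
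$$P_k(N_1>\ell_{k-1})\ge\tfrac12-\sqrt{3\varepsilon_k^2\ell_{k-1}/2}=\tfrac38.$$

The events $F_k=\{\ell_{k-1}<N_1\le\ell_k\}$ thus satisfy $P_k(F_k)\ge\frac14$. They are disjoint, so $P_0(F_k)\le1/m$ for some $k$. For that $k$, the chain rule and data processing give
$$18R\ge3\varepsilon_k^2E_kN_1\ge\mathrm{KL}(P_k\|P_0)\ge\tfrac14\log m-\log2.$$
Hence $R\ge\frac1{72}\log(m/16)$. ∎

### 5.1 Proof of Theorem 4

**Part 1.** Let $\mathcal P$ be the convex hull of $\{a(x),b(x):0\le x\le\frac12\}$. Any convex combination gives total weight $t\le\frac12$ to one of the two families, say the first. With bars denoting averages within that family,
$$\phi_1=t\,\overline{x^2}-2t^2\bar x^2\ge0.$$
So $\alpha^*=\frac12$, and every $a(x)$ and $b(x)$ lies in $\mathcal P^*$.

At these points, $J_T$ is nonincreasing in $T$ by (5.1). Letting $m\to\infty$ in Proposition 3 gives $\mathrm{TV}^*=-\infty$. For large $n$, the choice $m=\lceil\sqrt{\log n}\,\rceil$ satisfies $M^m\le n$ and gives the bound on $V_T$.

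**Part 2.** For small $\eta>0$, let $\mathcal P$ be the convex hull of
$$a_k=(\varepsilon_k,\varepsilon_k^2,-\eta k,2\eta^2k^2),\qquad b_k=(-\eta k,2\eta^2k^2,\varepsilon_k,\varepsilon_k^2),\qquad1\le k\le m.$$
By symmetry, consider a combination with total weight $t\le\frac12$ on the $a_k$. Average $\varepsilon$ over the $a$-family and $k$ over the $b$-family. The cross term in $x_1^2$ is nonpositive, so
$$\phi_1\ge\big(t\,\overline{\varepsilon^2}-2t^2\bar\varepsilon^2\big)+2\eta^2(1-t)\big(\overline{k^2}-(1-t)\bar k^2\big).$$
The first term is nonnegative. The second is positive unless the combination is a single $b_k$, and there $(\phi_1,\phi_2)=(0,-\varepsilon_k^2)$. Hence $\alpha^*=\frac12$, and $\mathcal P^*$ consists of exactly the $2m$ listed points.

Fix $T=4M^m$. At this horizon, $J_T$ is continuous in $\theta$, uniformly over policies. For small $\eta$, Proposition 3 therefore shows that every policy has $J_T\le1-\frac1{72}\log(m/16)$ at some point of $\mathcal P^*$. Since $J_T$ is nonincreasing in $T$ there, the claim follows.

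**Part 3.** Let $\mathcal P$ consist of the points $(0,y,0,-3y)$ and $(0,-3y,0,y)$ with $0\le y\le\frac16$. Its unique worst-case kernel is $\theta=0$. There, the uniformly random policy is optimal and induces an irreducible chain.

By symmetry, assume that $E_0N_1\ge n/2$. Take $\theta=(0,-3y,0,y)$ with $y=1/(18\sqrt n)$. The relative entropy with respect to $P_0$ is at most $9y^2n=1/36$, so Pinsker's inequality gives $EN_1\ge3n/8$. By (5.1),
$$J_T=\tfrac y6(n-4EN_1)\le-\sqrt n/216.\qquad∎$$

## Appendix A: Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 1

With probability at least $1/N$, the probe draws a policy $\Delta$ that is greedy for $p$. By (2.2) and the martingale strong law, the unstopped chain then satisfies $W_t/t\to\alpha_p-\alpha^*>0$ almost surely, from every state.

Fix the initial state $s$. The transition graph of $p_\Delta$ contains a simple cycle that is reachable from $s$ and has total excess reward $g>0$. Otherwise, erasing cycles would show that $W_t\le|S|$ on every path from $s$.

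Take a shortest path from $s$ to this cycle, entering it at $s'$, and follow it by $k$ laps. This walk has positive probability. The path and one lap together have at most $|S|$ steps, so the running total never falls below $-|S|$. The final total is at least $kg-|S|$.

From $s'$, the quantity $\inf_tW_t$ is almost surely finite. For large $k$, it is therefore at least $-kg$ with positive probability. If the walk is followed by such a continuation, the probe never ends, and the stated limit holds almost surely. Taking the minimum over $s$ gives $c_p>0$. ∎

### A.2 Proof of Lemma 2

(a) The total $W_T$ equals the total of the initial segment up to time $T$, plus the totals of the first $\kappa$ complete excursions, minus the part of the last excursion from time $T$ on. By Assumption 2 and the Markov property, the first and third terms each have expected absolute value at most $D$. The event $\{i\le\kappa\}$ is determined when excursion $i$ starts, so the middle term has expectation $E\sum_{i\le\kappa}f_{\Delta_i}(p)$.

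(b) First fix $p$. Given a transition from $s$ to $s'$, the expected number of such transitions from that one onward in the excursion is at most $D$. Indeed, if $s'=o$, the number is $1$. Otherwise the final transition into $o$ is not counted, so the expectation is at most $1+(E_{s'}\tau-1)$.

Expand $U^j$ over weakly ordered $j$-tuples of transition times and apply this bound $j-1$ times. This gives
$$EU^j\le j!\,D^{j-1}EU.$$
The inequality is linear in the law, so it also holds for mixtures. For $|\lambda|\le1/(2D)$, it implies
$$\log Ee^{\lambda U}\le\lambda c+2D\lambda^2c.$$
The claim is trivial if $b=c=0$. Otherwise take $\lambda=(b-c)/(4D(b+c))$ to obtain
$$\lambda(b-c)-2D\lambda^2c\ge\frac{(b-c)^2}{8D(b+c)}\ge\frac{(\sqrt b-\sqrt c)^2}{8D}.\qquad∎$$
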